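# The Complexity of Minimal Generating Sets of Vertices for Vectorial Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Heyde, Löhne and Tammer [15] proved that, for an objective matrix of full row rank, the supremum of the set-valued dual of a vectorial linear program is generated by vertices of the dual feasible set. They asked how to determine minimal sets of primal and dual vertices that generate the infimum and the supremum. We study the cost of this task for rational problems with $q$ linearly independent objectives, ordered componentwise and bounded below on a feasible set that has a vertex. Let $e(q)$ be the infimum of all $e$ such that a minimal set with $N$ elements can be computed in time $N^e$ times a polynomial in the input length. We show that $e(q)$ is the same for the primal and the dual problem, that $\max\{1,\sigma\lfloor q/2\rfloor\}\le e(q)\le\lfloor q/2\rfloor$, and that $e(q)/\lfloor q/2\rfloor\to\sigma$. Here $\sigma\in[0,1]$ is the exponent of the satisfiability problem for Boolean circuits. These statements need no unproved hypothesis. Under the strong exponential time hypothesis they give $e(q)=\lfloor q/2\rfloor$ for every $q\ge2$, and minimal sets can then be listed with polynomial delay exactly for $q\le 3$.

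## 1 Introduction

To solve a vectorial linear program means to describe a whole set of optimal values by finitely many feasible points. Algorithms for this task work either with bases, see e.g. Yu, Zeleny [26] and Rudloff, Ulus, Vanderbei [21], or in the image space, see e.g. Benson [2] and Ehrgott, Löhne, Shao [10]. Löhne and Tammer [17] treated the optimal value as an infimum in a complete lattice of sets and derived a dual problem in this lattice. With a dual simplex algorithm in mind, Heyde, Löhne and Tammer [15] showed that the supremum of this dual is generated by finitely many vertices if the objective matrix has full row rank. One vertex is usually not enough, and at the end of their Section 3 they asked how minimal generating sets of primal and dual vertices can be determined.

The shape of these sets is known from geometric duality, see Heyde, Löhne [14]. They correspond to the vertices and to the facets of the upper image. The remaining question is what it costs to find them. Their size $N$ can be exponential in the input length, so the cost has to be measured in terms of $N$.

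For two objectives, the method of Aneja and Nair [1] solves $O(N)$ scalar programs. For a fixed number $q$ of objectives, Bökler and Mutzel [5] showed that the dual variant of Benson's algorithm solves $O(N^{\lfloor q/2\rfloor})$ scalar programs and runs in time polynomial in $N$ and the input length, see also [4]. The known negative results are of a different kind. Burton and Ozlen [6] gave lower bounds for Benson's algorithm in particular, and the hardness results of Tiwary [24] on projections need a variable dimension. None of this tells us whether the exponent $\lfloor q/2\rfloor$ belongs to the problem or only to the methods. In particular, it leaves room for an algorithm that lists a minimal set with polynomial delay for every fixed $q$.

In this article we show that the exponent is governed by the satisfiability problem for Boolean circuits. We consider rational problems with the componentwise order, linearly independent objectives that are bounded below, and a feasible set that has a vertex. The exponent $\lfloor q/2\rfloor$ can be lowered for some $q$ if and only if satisfiability of circuits with $\nu$ inputs can be decided in time $2^{\delta\nu}$, for some $\delta<1$, times a polynomial in the circuit size. The best exponent divided by $\lfloor q/2\rfloor$ converges to the best such $\delta$. Moreover, the exponents of $N$ and of the input length can both be made independent of $q$ if and only if $\mathrm{FPT}=\mathrm{W[P]}$.

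For the lower bound we construct a program in which each candidate vertex of the upper image stands for one input of a circuit. The tools are a variant of Goldfarb's cube [13], close to the formulations in [3], and the encoding of gates by linear inequalities [9]. Splitting the inputs into blocks is a standard device, see Pătraşcu, Williams [20]. For the converse we adapt an argument of Seidel [23] to describe a facet by about $\lfloor q/2\rfloor\log_2N$ bits. Conditional lower bounds for other enumeration problems are due to Capelli, Strozecki [7], who use padded satisfiability problems, and to Mary [18], who treats hypergraph transversals.

After fixing the notation we prove the main result in Section 3. In Section 4 we compare it with known algorithms and show that the exponent is one for nondegenerate problems.

## 2 Preliminaries

Let $q\ge2$, $k:=\lfloor q/2\rfloor$, $C:=\mathbb R^q_+$, $c:=(1,\dots,1)^T$ and $B_c:=\{w\in C\mid\langle c,w\rangle=1\}$. For $M\in\mathbb Q^{q\times n}$, $A\in\mathbb Q^{m\times n}$ and $b\in\mathbb Q^m$ we consider the first pair of problems in [15],

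$$(\mathrm{LP})\qquad \bar P=\operatorname{Inf}M[S],\qquad S:=\{x\in\mathbb R^n\mid Ax\ge b\},$$

$$(\mathrm{LD}_c)\qquad \bar D_c=\operatorname{Sup}\bigcup_{u\in T_c}D_c(u),\qquad T_c:=\{u\in\mathbb R^m_+\mid\exists w\in B_c:\ A^Tu=M^Tw\},$$

where $D_c(u):=c\,u^Tb+\operatorname{Inf}(M-c\,u^TA)[\mathbb R^n]$. We always assume:

**(A)** $\operatorname{rank}M=q$, the set $S$ has a vertex, and $M[S]$ is bounded below.

The infimal and supremal sets of [15] will be needed only through their upper closures. The upper closure of $\bar P$ is the *upper image* $\mathcal P:=M[S]+C$, a $q$-dimensional polyhedron with recession cone $C$. We use the following result.

**Theorem 2.1 ([15, Theorems 2.1 and 3.4, Corollary 3.5])** *Let $L:=(MM^T)^{-1}MA^T$. For $u\in T_c$ we have $Lu\in B_c$ and $A^Tu=M^TLu$, and the upper closure of $D_c(u)$ is the halfspace*
$$H(u):=\{y\in\mathbb R^q\mid\langle Lu,y\rangle\ge\langle u,b\rangle\}.$$
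*Moreover, $\mathcal P$ is the intersection of the halfspaces $H(u)$ over the vertices $u$ of $T_c$.*

A finite set $U\subseteq T_c$ *generates the supremum* if $\bigcap_{u\in U}H(u)=\mathcal P$. A finite set $X\subseteq S$ *generates the infimum* if $\operatorname{conv}M[X]+C=\mathcal P$. The *primal task* and the *dual task* are to compute a set of vertices of $S$ and of $T_c$, respectively, that is minimal among the generating sets. We write $N_P$ and $N_D$ for the numbers of vertices and facets of $\mathcal P$, and $\ell$ for the encoding length of $(M,A,b)$.

We use the following facts on linear programming [22] without further mention. Let a polyhedron be given as a projection of the solution set of a rational linear system. Then its vertices, extreme directions and facets have encoding length polynomial in that of the system. Linear and lexicographic optimization over it can be done in polynomial time. These polynomials do not depend on the dimension.

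**Proposition 2.2** *The solutions of the primal task consist of one vertex of $S$ with image $y$ for each vertex $y$ of $\mathcal P$. The solutions of the dual task consist of one vertex $u$ of $T_c$ with $H(u)=H$ for each facet-defining halfspace $H$ of $\mathcal P$. Given $y$ or $H$, such a vertex can be computed in polynomial time.*

**Proof.** The vertices of $\mathcal P$ and its facet-defining halfspaces are necessary and sufficient in the respective descriptions of $\mathcal P$. A vertex $y$ is the unique minimizer of some linear form on $\mathcal P$. Hence $\{x\in S\mid Mx=y\}$ is a nonempty face of $S$.

Let $H=\{y\mid\langle w,y\rangle\ge\beta\}$ with $w\in B_c$ define a facet, and let $\bar y$ be a relative interior point of this facet. The set
$$\{u\ge0\mid A^Tu=M^Tw,\ \langle u,b\rangle=\beta\}$$
is nonempty by scalar duality. It is the face of $T_c$ on which the valid inequality $\langle Lu,\bar y\rangle\ge\langle u,b\rangle$ is tight. In both cases linear programming yields a vertex of the face. □

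Algorithms are deterministic and run on a random access machine with logarithmic cost. We denote by $e_P(q)$ the infimum of all $e\ge0$ such that, for some $d$, the primal task with $q$ objectives can be solved in time $O(N_P^e\,\ell^d)$. The number $e_D(q)$ is defined in the same way for the dual task and $N_D$. An algorithm has *polynomial delay* if it spends time $\ell^{O(1)}$ before the first output, between two outputs, and after the last one.

We consider Boolean circuits with AND and NOT gates. The size of a circuit includes its inputs. Let $\sigma$ be the infimum of all $\delta\ge0$ such that, for some $d$, satisfiability of circuits of size $g$ with $\nu$ inputs can be decided in time $O(2^{\delta\nu}g^d)$. Exhaustive search gives $\sigma\le1$. The strong exponential time hypothesis [16] states that no $\delta<1$ works even for all formulas in conjunctive normal form of bounded clause width. It implies $\sigma=1$.

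We also need the parameterized class $\mathrm{W[P]}$, see [11, Chapter 3]. The equality $\mathrm{FPT}=\mathrm{W[P]}$ holds if and only if satisfiability of circuits of size $g$ with at most $\kappa\lceil\log_2g\rceil$ inputs can be decided in time $f(\kappa)g^d$, for a computable function $f$ and a constant $d$.

Finally, a *flag* of a pointed polyhedral cone $K$ of dimension $s+1$ is a chain of faces
$$\{0\}=F_0\subset F_1\subset\dots\subset F_{s+1}=K,\qquad \dim F_j=j.$$
For $1\le j\le s$, exactly one other flag differs from it only in $F_j$. Any two flags are connected by such *exchanges*. If $K$ has $i$ extreme rays and $s$ is fixed, then

$$K\text{ has }O\big(i^{\lfloor s/2\rfloor}\big)\text{ flags.}\tag{1}$$

Indeed, pulling the vertices of a base of $K$ gives a simplicial polytope with $i$ vertices and at least as many flags. Each of its facets lies in $s!$ flags, and the upper bound theorem [19] bounds the number of facets.

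## 3 The Cost of Minimal Generating Sets

We begin with a small program for two objectives that has exponentially many minimal vertices. What matters for us is that each of them determines a string of bits among the variables.

**Example 3.1** Let $r\ge2$, $h_i:=2^i-1$ and $t_0:=0$. For variables $t,\xi\in\mathbb R^r$ consider the constraints

$$0\le\xi_i\le1,\qquad t_i-t_{i-1}\ge\xi_i,\qquad h_i-t_i-t_{i-1}\ge1-\xi_i\qquad(i=1,\dots,r)\tag{2}$$

and the two linearly independent objectives

$$y(t):=\Big(-t_r,\ \sum_{i=1}^rh_i(t_i-t_{i-1})\Big).$$

The polyhedron
$$G:=\operatorname{conv}\{(-j,j^2)\mid j=0,\dots,h_r\}+\mathbb R^2_+$$
has the $2^r$ vertices $(-j,j^2)$ and $2^r+1$ facets. We claim:

(a) We have $y(t)\in G$ for every solution $(t,\xi)$ of (2).

(b) For each vertex $v$ of $G$, exactly one solution of (2) satisfies $y(t)=v$. Its part $\xi$ belongs to $\{0,1\}^r$, and $v\mapsto\xi$ is a bijection onto $\{0,1\}^r$.

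To see (a), let $I$ be the piecewise linear function that interpolates $t^2$ at the integers. The function $I(t)-h_it$ is convex and symmetric about $h_i/2$. By (2) we have $0\le t_{i-1}\le t_i\le h_i-t_{i-1}$. Hence $I(t_i)-I(t_{i-1})\le h_i(t_i-t_{i-1})$. Summation gives $y_2(t)\ge I(t_r)$ with $t_r\in[0,h_r]$, which is (a).

For (b) we use the identity

$$y_2(t)-t_r^2=\sum_{i=1}^r(t_i-t_{i-1})(h_i-t_i-t_{i-1}).$$

All factors are nonnegative. If $y(t)$ is a vertex of $G$, then every summand vanishes. By (2), for each $i$ we obtain

$$\big(\xi_i=0\ \wedge\ t_i=t_{i-1}\big)\quad\text{or}\quad\big(\xi_i=1\ \wedge\ t_i=h_i-t_{i-1}\big).$$

Conversely, for $\xi\in\{0,1\}^r$ this recursion yields integers $t_i\in[0,h_i]$. They satisfy (2), since $h_i-2t_{i-1}\ge1$, and $y(t)=(-t_r,t_r^2)$. The two cases give $t_i\le h_{i-1}$ and $t_i>h_{i-1}$, respectively. By induction, $\xi\mapsto t_r$ is a bijection onto $\{0,\dots,h_r\}$.

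A product of $k$ copies of $G$ has $2^{rk}$ vertices, but only $k(2^r+1)$ facets. We now let a circuit decide which of these vertices are attained.

**Proposition 3.2** *Let $r\ge2$ and let $\Phi$ be a circuit of size $g$ with $kr$ inputs and $\Phi(0)=0$. Put $\mathcal P_0:=G^k$ if $q$ is even and $\mathcal P_0:=G^k\times\mathbb R_+$ if $q$ is odd. In time polynomial in $g$ one can construct a problem* (LP) *with $q$ objectives that satisfies* (A) *and has the property*

$$\mathcal P=\mathcal P_0\quad\Longleftrightarrow\quad\Phi\text{ is not satisfiable.}$$

**Proof.** Take $k$ copies of the variables, constraints and objectives of Example 3.1. Identify the $kr$ variables $\xi$ with the inputs of $\Phi$, and add one variable $\gamma$ for each gate. For a gate $\gamma=\neg\alpha$ require $\gamma=1-\alpha$. For a gate $\gamma=\alpha\wedge\beta$ require

$$\gamma\ge0,\qquad\gamma\le\alpha,\qquad\gamma\le\beta,\qquad\gamma\ge\alpha+\beta-1.$$

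Require the output variable to be zero. If $q$ is odd, add a variable in $[0,1]$ and take it as the last objective.

If $\xi\in\{0,1\}^{kr}$, the gate constraints force all gate variables to take their Boolean values. So they can be satisfied together with the output constraint if and only if $\Phi(\xi)=0$. In particular, $S$ is a nonempty polytope and (A) holds.

By (a) we have $M[S]\subseteq\mathcal P_0$. Hence $\mathcal P=\mathcal P_0$ if and only if every vertex of $\mathcal P_0$ belongs to $\mathcal P$. Let a vertex of $\mathcal P_0$ be of the form $Mx+z$ with $x\in S$ and $z\in C$. It is the midpoint of $Mx$ and $Mx+2z$, so $z=0$. By (b), the vertices of $\mathcal P_0$ correspond bijectively to the strings $\xi\in\{0,1\}^{kr}$, and a vertex belongs to $M[S]$ if and only if $\Phi(\xi)=0$. □

Next we show that the two tasks reduce to each other without changing $q$. We use the blocking relation of Fulkerson [12]. From now on, let $p\in\mathbb Q^q$ be given by $p_j:=\min_{x\in S}(Mx)_j-1$, so that $y-p\ge c$ for all $y\in\mathcal P$.

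**Proposition 3.3** *The problem*

$$(\mathrm{LP}')\qquad\text{minimize }w\quad\text{subject to}\quad u\ge0,\quad w\ge0,\quad A^Tu=M^Tw,\quad\langle u,b\rangle-\langle w,p\rangle\ge1$$

*has $q$ objectives and satisfies* (A). *Its upper image $\mathcal P'$ has the following properties.*

(i) *The vertices of $\mathcal P'$ are the vectors $w$ for which $\langle w,y-p\rangle\ge1$ defines a facet of $\mathcal P$. Every facet of $\mathcal P$ is of this form.*

(ii) *The facets of $\mathcal P'$ are defined by the inequalities $\langle w,v-p\rangle\ge1$, one for each vertex $v$ of $\mathcal P$, and by some of the inequalities $w_j\ge0$.*

*In particular, $e_P(q)=e_D(q)$.*

**Proof.** By scalar duality,

$$\mathcal P'=\{w\ge0\mid\forall y\in\mathcal P:\ \langle w,y-p\rangle\ge1\}.$$

This set is nonempty. The feasible set of $(\mathrm{LP}')$ lies in a nonnegative orthant, so (A) holds.

(i) Facet normals of $\mathcal P$ are nonnegative and $y-p\ge c$ on $\mathcal P$. Hence the facet inequalities can be written as $\langle w^j,y-p\rangle\ge1$. By Farkas' lemma, every $w\in\mathcal P'$ equals $\sum_j\lambda_jw^j$ with $\lambda\ge0$ and $\sum_j\lambda_j\ge1$. Thus $\mathcal P'=\operatorname{conv}\{w^j\}+C$. Each $w^j$ is a vertex, because a facet inequality of a full-dimensional polyhedron is not the mean of two different valid inequalities with the same nonzero right-hand side.

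(ii) The listed inequalities describe $\mathcal P'$. A vertex $v$ of $\mathcal P$ is the unique minimizer of some $w$ with positive components. After scaling $w$, the inequality belonging to $v$ is the only one that is tight at $w$. Hence it defines a facet.

So $\mathcal P'$ has $N_D$ vertices and at most $N_P+q$ facets. By Proposition 2.2, a solution of either task for $(\mathrm{LP}')$ yields a solution of the other task for (LP), in polynomial time per element. □

We write $e(q)$ for the common value. For the upper bounds we pass to the cone

$$K:=\{(y,\tau)\in\mathbb R^q\times\mathbb R_+\mid\exists x:\ Ax\ge\tau b,\ y\ge Mx-\tau p\}.$$

Its section at $\tau=1$ is $\mathcal P-p$. Its section at $\tau=0$ is $C$, since $M[S]$ is bounded below. Thus $K\subseteq\mathbb R^{q+1}_+$ is pointed and of dimension $q+1$. Let $\Pi$ be the polytope of all points of $K$ with coordinate sum one. We call its vertices the *generators*. Up to scaling, they are the $N_P$ points $(v-p,1)$, where $v$ is a vertex of $\mathcal P$, and the first $q$ unit vectors.

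Let $F$ be a face of $K$ and $W$ a proper subspace of $\operatorname{lin}F$. Then a generator in $F\setminus W$ can be found in polynomial time. One takes a linear form that vanishes on $W$ but not on $F$, and minimizes and maximizes it over $\Pi\cap\operatorname{lin}F$, breaking ties lexicographically. In particular, $F$ yields a basis of $\operatorname{lin}F$ consisting of generators.

The next algorithm is a form of gift wrapping [8] in which linear programs replace the list of points.

**Proposition 3.4** *Let $q$ be fixed. There is an algorithm that lists all generators and spends time $\ell^{O(1)}$ per flag of $K$. It finds the first $i$ generators in time $i^k\ell^{O(1)}$ and stops after time $N_P^k\ell^{O(1)}$.*

**Proof.** We represent a face $F$ by the reduced echelon basis of $\operatorname{lin}F$. This representation is unique, and it has polynomial length because $\operatorname{lin}F$ is spanned by generators.

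A first flag is obtained by passing from $K$ repeatedly to a facet. To find a facet of a face $F$ with $\dim F\ge2$, let $\bar v$ be the sum of a basis of $\operatorname{lin}F$ consisting of generators. The linear forms on $\operatorname{lin}F$ that are nonnegative on $F$ and equal to one at $\bar v$ form a polytope. By Farkas' lemma it is a projection of a system of polynomial length. Its lexicographically smallest point defines a facet of $F$.

To *process* a flag, we compute generators $v_j\in F_j\setminus F_{j-1}$ for $j=1,\dots,q+1$ and output those that are new. Then we carry out the $q$ exchanges as follows. Let $\alpha$ and $\beta$ be the coefficients of $v_{j+1}$ and $v_j$ with respect to the basis $v_1,\dots,v_{j+1}$ of $\operatorname{lin}F_{j+1}$. The map $(\alpha,\beta)$ sends $F_{j+1}$ onto a pointed cone in the plane, and it sends $F_j$ onto the boundary ray $\{\alpha=0,\ \beta\ge0\}$. Let $z$ minimize $\beta$ over $F_{j+1}\cap\{\alpha=1\}$. Then $z$ is mapped to the other boundary ray. Hence $\operatorname{lin}F_{j-1}+\mathbb Rz$ is the span of the exchanged face.

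We search the graph of flags, storing flags and generators in balanced trees. Their numbers are at most $2^{\ell^{O(1)}}$, so each flag costs time $\ell^{O(1)}$. Every generator is found, since it spans $F_1$ for some flag.

Let $V$ be the set of generators found so far. If a flag has been processed, then $F_j\cap\operatorname{cone}V$ is a face of $\operatorname{cone}V$ with the same span as $F_j$. So different processed flags give different flags of $\operatorname{cone}V$. By (1), at most $O(|V|^k)$ flags have been processed. Both time bounds follow. □

It remains to show that a fast satisfiability algorithm improves on this. The obvious description of a facet uses $q$ generators. We need only $k$ of them and one sign.

**Proposition 3.5** *There is a constant $d_0$, independent of $q$, with the following property. Let $V$ be a set of generators that spans $\mathbb R^{q+1}$. In time $O((|V|+\ell)^{d_0})$ one can construct a circuit with $k\lceil\log_2(|V|+1)\rceil+1$ inputs that is satisfiable if and only if some generator is missing from $V$. From a satisfying input, a missing generator can be computed within the same time.*

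**Proof.** Let $\bar v$ be the sum of $q+1$ linearly independent elements of $V$. For $J\subseteq V$ put

$$R:=\{a\in\mathbb R^{q+1}\mid\langle a,\bar v\rangle=1,\ \forall v\in V:\langle a,v\rangle\ge0\},\qquad R_J:=\{a\in R\mid\forall v\in J:\langle a,v\rangle=0\}.$$

Then $R$ is a polytope whose vertices define the facets of $\operatorname{cone}V$.

We first show that each vertex $a$ of $R$ is the lexicographically smallest or largest point of some $R_J$ with $|J|\le k$. Choose linearly independent $v_1,\dots,v_q\in V$ with $\langle a,v_i\rangle=0$. Together with $\bar v$ they form a basis. Define $z_1,\dots,z_q$ by $\langle z_i,v_j\rangle=\delta_{ij}$ and $\langle z_i,\bar v\rangle=0$. Every $a'\in R$ satisfies

$$a'=a+\sum_{i=1}^q\langle a',v_i\rangle z_i,$$

and the coefficients are nonnegative. Let $J^-$ and $J^+$ consist of those $v_i$ for which $z_i$ is lexicographically negative and positive, respectively. Then $a$ is the lexicographically smallest point of $R_{J^-}$ and the largest point of $R_{J^+}$. Since $|J^-|+|J^+|=q$, one of the two sets has at most $k$ elements.

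Now consider the following test. Its input is one bit and $k$ numbers of $\lceil\log_2(|V|+1)\rceil$ bits each. Those numbers that lie in $\{1,\dots,|V|\}$ select a set $J\subseteq V$. If $R_J$ is empty, the test rejects. Otherwise it computes the lexicographically smallest or largest point $a$ of $R_J$, according to the bit. It accepts if and only if $\min_{z\in\Pi}\langle a,z\rangle<0$.

If the test accepts, the lexicographically smallest minimizer is a generator outside $V$. Conversely, if a generator is missing, it violates a facet inequality of $\operatorname{cone}V$, and so some input is accepted.

The test takes time polynomial in $|V|+\ell$, with a degree independent of $q$. The standard simulation of machines by circuits, with $V$ and the problem data fixed, gives the required circuit. □

**Theorem 3.6** *Consider the primal and the dual task for problems satisfying* (A).

(i) *For every $q\ge2$ we have*
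$$\max\{1,\ \sigma\lfloor q/2\rfloor\}\le e(q)\le\lfloor q/2\rfloor.$$

(ii) *We have* $\displaystyle\lim_{q\to\infty}\frac{e(q)}{\lfloor q/2\rfloor}=\sigma$.

(iii) *The equality $e(q)=\lfloor q/2\rfloor$ holds for all $q\ge2$ if and only if $\sigma=1$.*

(iv) *Either task can be solved in time $f(q)(N+\ell)^d$, where $N$ is the size of its solution, $f$ is computable and $d$ is a constant, if and only if $\mathrm{FPT}=\mathrm{W[P]}$.*

**Proof.** (i) The upper bound follows from Propositions 3.4 and 2.2.

The polyhedron $\mathcal P_0$ of Proposition 3.2 has $N_0:=k(2^r+1)+q-2k$ facets. For an unsatisfiable circuit of size $O(kr)$ we get $N_D=N_0>2^r$, whereas $\ell$ is polynomial in $r$. Since the solution has to be written down, $e(q)\ge1$.

Let an algorithm solve the dual task in time at most $\lambda N_D^e\ell^d$, where we may assume that $e\ge1$ is rational. Let $\Phi$ be a circuit of size $g$ with $\nu$ inputs. If $\Phi(0)=1$, it is satisfiable. Otherwise put $r:=\max\{2,\lceil\nu/k\rceil\}$, add unused inputs, and construct the problem of Proposition 3.2. Run the algorithm for time $\lambda N_0^e\ell^d$.

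If it has not stopped, or if its output does not have $N_0$ elements, then $\mathcal P\ne\mathcal P_0$. Otherwise we compute the halfspaces $H(u)$ for its output and compare them, by sorting, with the $N_0$ facet-defining halfspaces of $\mathcal P_0$. In each case we have decided whether $\Phi$ is satisfiable. The total time is
$$N_0^e\,\ell^{O(1)}=2^{e\nu/k}g^{O(1)}.$$
Hence $\sigma\le e/k$.

(ii) Let satisfiability be decidable in time $O(2^{\delta\nu}g^d)$. By fixing the inputs one at a time, a satisfying input is found with $\nu+1$ such decisions. Start with $q+1$ linearly independent generators. Apply Proposition 3.5 and add a missing generator until the circuit is unsatisfiable. There are at most $N_P$ rounds. For fixed $q$, the number $\nu$ of inputs in each round satisfies

$$2^{\delta\nu}\le2^\delta\big(2(N_P+q+1)\big)^{\delta k}=O\big(N_P^{\delta k}\big),$$

and both $\nu$ and the circuit size are $O((N_P+\ell)^{d_0})$. By Proposition 2.2 this solves the primal task, and we obtain

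$$e(q)\le\delta k+1+d_0(d+1).$$

The last two terms do not depend on $q$. Hence $\limsup_{q\to\infty} e(q)/k\le\delta$ for every $\delta>\sigma$. Together with (i) this proves (ii).

(iii) If $\sigma=1$, apply (i). If $e(q)=k$ for all $q$, apply (ii).

(iv) The reduction in Proposition 3.3 is polynomial uniformly in $q$, so the two tasks are equivalent here as well.

Suppose that $\mathrm{FPT}=\mathrm{W[P]}$. Pad the circuits of Proposition 3.5 to size $g\ge|V|+1$. They then have at most $(k+1)\lceil\log_2g\rceil$ inputs, so the algorithm from the proof of (ii) has the asserted running time.

Conversely, let $\Phi$ have size $g$ and at most $\kappa\lceil\log_2g\rceil$ inputs. Apply the reduction from the proof of (i) with $q=2\kappa$, $r=\max\{2,\lceil\log_2g\rceil\}$ and the time bound $f(q)(N_0+\ell)^d$. Both $N_0$ and $\ell$ are polynomial in $\kappa+g$. Hence $\mathrm{FPT}=\mathrm{W[P]}$. □

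**Corollary 3.7** *Let $q$ be fixed and consider problems satisfying* (A).

(i) *If $q\le3$, both tasks can be solved with polynomial delay.*

(ii) *If $q\ge4$ and one of the tasks can be solved with polynomial delay, then $\sigma\le1/\lfloor q/2\rfloor$. In this case the strong exponential time hypothesis fails and $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$.*

**Proof.** (i) Here $k=1$. By Propositions 3.4 and 2.2, the first $i$ elements of a primal solution are found in time $i\,\ell^{O(1)}$, and the algorithm stops after time $N_P\ell^{O(1)}$. Storing them in a queue and releasing them at regular intervals gives polynomial delay, as in [7, Proposition 12]. For the dual task we apply this to $(\mathrm{LP}')$.

(ii) Polynomial delay implies $e(q)\le1$, so Theorem 3.6 (i) gives $\sigma\le1/k\le1/2$. By Williams [25], an algorithm that decides satisfiability of polynomial-size circuits in time $2^{\delta\nu}\nu^{O(1)}$ with $\delta<1$ implies $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$. □

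Some hypothesis is needed for any bound $e(q)>1$. Indeed, a vertex of $\mathcal P$ is certified by a short linear form of which it is the unique minimizer. If $\mathrm P=\mathrm{NP}$, a search through the prefixes of the encodings therefore lists the vertices with polynomial delay. If $\sigma<1$, our results do not determine $e(q)$ for an individual $q\ge4$.

## 4 Comparison with known algorithms

We first recall the bound for the dual variant of Benson's algorithm.

**Theorem 4.1** *(Bökler, Mutzel [5], see also [4, Section 5]) Let $q$ be fixed and let $M[S]$ be nonempty and bounded below. Then the vertices of $\mathcal P$ can be enumerated in time*
$$O\big(N_P^{\lfloor q/2\rfloor}(\ell^{O(1)}+N_P\log N_P)\big).$$

Proposition 3.4 removes the term $N_P\log N_P$. By Theorem 3.6, the remaining exponent cannot be lowered by any algorithm unless $\sigma<1$. The difficulty lies in the stopping criterion. In the proof of Theorem 3.6 (i) the candidate halfspaces are known from the start, and the whole time is needed to recognize that they describe $\mathcal P$.

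For methods of simplex type one expects a better behavior in the absence of degeneracy. The next statement makes this precise.

**Theorem 4.2** *Let $q$ be fixed and assume* (A). *If every vertex of $S$ lies on at most $\Delta$ edges, bounded or not, then the primal task can be solved in time*
$$N_P\,(\Delta+1)^{\lfloor(q-1)/2\rfloor}\ell^{O(1)}.$$
*If every vertex of $T_c$ lies on at most $\Delta$ edges, the same bound holds for the dual task with $N_D$ in place of $N_P$.*

**Proof.** a) By Proposition 3.4 it suffices to count the flags of $K$. Let $v=Mx$ be a vertex of $\mathcal P$, where $x$ is a vertex of $S$. The cone
$$\operatorname{cone}(\mathcal P-v)=M[\operatorname{cone}(S-x)]+C$$
is pointed and of dimension $q$, and it has at most $\Delta+q$ extreme rays. Its flags correspond to the flags of $K$ in which $F_1$ is spanned by $(v-p,1)$. By (1), there are $O(N_P(\Delta+1)^{\lfloor(q-1)/2\rfloor})$ flags of $K$ that start with a vertex of $\mathcal P$ in this way.

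For any other flag, let $F_j$ be the first face not contained in $C\times\{0\}$. The number of choices for $F_1,\dots,F_{j-1}$ is bounded in terms of $q$. The face $F_j$ contains a generator with $\tau>0$, so $F_j,\dots,F_{q+1}$ is part of a flag that has already been counted. This proves the first assertion.

b) Let $E:=\{(u,w)\ge0\mid A^Tu=M^Tw\}$. The feasible set of $(\mathrm{LP}')$ is the part of this cone where $\langle u,b\rangle-\langle w,p\rangle\ge1$. Its vertices lie on extreme rays of $E$. On such a ray we have $w\ne0$, because $u\ge0$ and $A^Tu=0$ imply $\langle u,b\rangle\le0$.

The section of $E$ at $\langle c,w\rangle=1$ is affinely isomorphic to $T_c$ by Theorem 2.1. So the ray passes through a vertex of this section and lies in at most $\Delta$ two-dimensional faces of $E$. Hence each vertex of the feasible set of $(\mathrm{LP}')$ lies on at most $\Delta+1$ edges. Now apply a) and Proposition 3.3. □

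**Remark 4.3** If $S$ or $T_c$ is a simple polyhedron, then $\Delta\le\ell$, and the corresponding task has exponent one for every fixed $q$. In scalar linear programming, degeneracy can be removed by a perturbation at polynomial cost. If $\sigma=1$, Theorems 3.6 and 4.2 show that for $q\ge4$ degeneracy raises the exponent of the vectorial problem from $1$ to $\lfloor q/2\rfloor$.

The last example shows how degenerate the dual problems constructed in Section 3 are.

**Example 4.4** Let $q=2k\ge4$ be fixed, and apply Proposition 3.2 to an unsatisfiable circuit of size $O(r)$. Then $\ell$ is polynomial in $r$, and a minimal generating set of dual vertices has $N_D=k(2^r+1)$ elements. By Proposition 3.3, the upper image of $(\mathrm{LP}')$ has at least $2^{rk}$ facets. The count in the proof of Theorem 4.2 gives
$$2^{rk}=O\big(2^r(\Delta+1)^{k-1}\big).$$
Hence a single vertex of $T_c$ lies on $\Omega(2^r)$ edges, i.e., up to a constant factor, on at least as many edges as the whole minimal set has elements.
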